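\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\risk}{\mathrm{Risk}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\step}[2]{\par\medskip\noindent\underline{Step #1:} \emph{#2}}

\title{Early Stopping Does Not Match KL Regularization:\\
The Worst-Case Rate of Exponentiated Gradient Descent\\
in Misspecified Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paik, Zhou, Telgarsky, and Tibshirani used a basic inequality to show that
early-stopped exponentiated gradient descent has excess risk
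$O(\sqrt{b\log d/n})$ over a Kullback-Leibler (KL) ball of radius $b$, and they
proved the same bound for explicit KL regularization. For the explicit
estimator, a standard argument removes the factor $\log d$. We show that this is
impossible for early stopping, and we find the exact rate. The setting is
fixed-design logistic regression on the simplex, with at most $d$ columns of norm
at most $\sqrt n$, possibly misspecified Bernoulli responses, uniform
initialization, and step sizes at most the inverse smoothness constant. For
$b\ge1$, and $n,d$ above an absolute constant, the worst-case excess risk of
optimally stopped exponentiated gradient descent is of order
\[
\min\big\{1,\ \sqrt{\log d/n},\ (b/n)^{2/5}\big\},
\]
whereas KL regularization attains $(b/n)^{1/2}$. The upper bound holds in
expectation at a deterministic stopping time. The lower bound holds with
probability one, simultaneously for all iterates and all averages of iterates.
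\end{abstract}

\section{Introduction}

This paper determines how much statistical accuracy can be lost when an explicit
KL penalty is replaced by early stopping. Let $f$ be the training loss of a
generalized linear model (GLM), let $\Delta_d$ be the probability simplex, and
let $u\in\Delta_d$ have positive entries. We compare the solution
\begin{equation}\label{eq:kl}
\hat\theta_\lambda=\argmin_{\theta\in\Delta_d}\Big(f(\theta)+\lambda\KL(\theta,u)\Big)
\end{equation}
with the iterates of exponentiated gradient descent
\citep[EGD;][]{kivinen1997},
\begin{equation}\label{eq:egd}
\theta_0=u,\qquad
\theta_{t+1,j}\propto\theta_{t,j}\exp\big(-\eta_t\nabla_jf(\theta_t)\big).
\end{equation}
Write $\tau=\sum_{t<T}\eta_t$. For step sizes at most the inverse smoothness
constant, \citet[Theorem 2]{paik2025} prove the \emph{basic inequality}
\begin{equation}\label{eq:basic}
f(\theta_T)-f(z)\le\frac1\tau\Big(\KL(z,u)-\KL(z,\theta_T)\Big),
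\qquad z\in\Delta_d.
\end{equation}
Their Theorems 5 and 6 bound the excess risks of $\hat\theta_\lambda$ and
$\theta_T$ over the ball $\{z:\KL(z,u)\le b\}$ by the same order,
$\sqrt{b\log d/n}$. When $f$ is linear the two estimators coincide at
$\lambda=1/\tau$, and they point out that PAC-Bayes arguments then remove the
factor $\log d$.

Those arguments apply to $\hat\theta_\lambda$ for nonlinear GLM losses too,
because \eqref{eq:kl} controls the divergence $\KL(\hat\theta_\lambda,u)$ that a
change of measure requires. In \eqref{eq:basic}, however, the iterate appears in
the \emph{second} argument of the divergence. We ask whether this is a weakness
of the inequality or a property of the algorithm. It turns out to be a property
of the algorithm, and its cost is given by the rate
\begin{equation}\label{eq:rate}
r(n,d,b)=\min\bigg\{1,\ \sqrt{\frac{\log d}{n}},\ \Big(\frac bn\Big)^{2/5}\bigg\}.
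\end{equation}

\subsection{Summary of contributions}

We work in the model aggregation setting of \citet[Section 4]{paik2025}. The
design is fixed, its columns have norm at most $\sqrt n$, the model may be
misspecified, and step sizes are at most the inverse smoothness constant.

\begin{itemize}
\item \emph{A lower bound along the whole path.}
For $b\ge1$ and $n,d$ above an absolute constant, we construct a misspecified
logistic regression problem on which every EGD iterate from the uniform
distribution has excess risk at least $c\,r(n,d,b)$ (Section \ref{sec:lower}).
The bound also covers oracle stopping, data-dependent step sizes, and averaging.

\item \emph{A matching upper bound.}
For GLMs with bounded curvature and sub-Gaussian noise, we prove an oracle
inequality for EGD that does not involve $d$ (Sections \ref{sec:basic} and
\ref{sec:upper}). It supplies the term $(b/n)^{2/5}$, and shows that
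\eqref{eq:rate} is the exact worst-case order for logistic regression.

\item \emph{A separation from explicit regularization.}
For logistic regression and fixed $b\ge1$, it follows that the EGD bound of
\citet{paik2025} is sharp precisely when $\log d=O(n^{1/5})$. On our examples,
the ratio between the excess risk of the best iterate and the guarantee for
$\hat\theta_\lambda$ is at least of order $\min\{\sqrt{\log d},n^{1/10}\}$.
\end{itemize}

The main arguments are given in the text, and the routine ones in the appendix.

\subsection{Related work}

Many comparisons of early stopping with explicit regularization are positive.
\citet{ali2019} bound the risk of gradient flow for least squares by a constant
times that of ridge regression. \citet{vaskevicius2020} and \citet{wegel2025}
give localized risk bounds for early-stopped mirror descent under squared loss,
and \citet{wu2025} study gradient descent for logistic regression. The closest
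work is that of \citet{paik2025}, whose bound is the best we know for EGD in the
present setting. The rate $\sqrt{\log d/n}$ is classical in convex aggregation
\citep{tsybakov2003}, but the lower bounds there concern all estimators and the
whole simplex, so they cannot separate the two methods.

Our upper bounds use the Donsker-Varadhan formula in the manner of PAC-Bayes
theory \citep{alquier2024}. Dimension-free bounds for entropy-constrained
mixtures appear in \citet{meir2003} and \citet{kakade2008}. The use of a prior
that depends on the population risk is due to \citet{catoni2007}.

Two ideas behind our lower bound come from nonsmooth Euclidean stochastic convex
optimization. One is to provide exponentially many directions, so that one of
them fits the sample \citep{feldman2016}. The other is to add terms that steer a
gradient method toward such a direction \citep{amir2021}. In a fixed-design GLM
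the loss is smooth and the sample enters only through a linear term, so we need a
different steering mechanism. \citet{vansover2026} show that mirror descent,
including its entropic version, can amplify a perturbation of the initial point
exponentially. Our construction also uses coordinates of tiny mass, in order to
amplify the noise in the responses.

\section{A refined basic inequality}
\label{sec:basic}

Let $X\in\R^{n\times d}$ be fixed, with rows $x_i$ and columns $X_j$. Let
$Y_1,\dots,Y_n$ be independent with means $\mu_1,\dots,\mu_n$. The loss and the
prediction risk are
\[
f(\theta)=\frac1n\sum_{i=1}^n\Big(A(x_i^\top\theta)-Y_i\,x_i^\top\theta\Big),
\qquad
\risk(\theta)=\frac1n\sum_{i=1}^n\Big(A(x_i^\top\theta)-\mu_i\,x_i^\top\theta\Big).
\]
Thus $\risk(\theta)=f(\theta)+\langle\xi,\theta\rangle$, where
$\xi=X^\top(Y-\mu)/n$. The excess risk over the KL ball is
\[
\cE_b(\theta)=\risk(\theta)-\min_{z:\KL(z,u)\le b}\risk(z).
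\]
We assume throughout that, for some $L,\sigma>0$,
\begin{equation}\label{eq:assume}
\|X_j\|_2\le\sqrt n,\qquad 0\le A''\le L,\qquad
\E e^{\beta(Y_i-\mu_i)}\le e^{\sigma^2\beta^2/2}
\quad\text{for all $i,j$ and $\beta\in\R$}.
\end{equation}
A \emph{logistic problem} consists of such a design, the function
$A(x)=\log(1+e^x)$, and Bernoulli responses with arbitrary means
$\mu_i\in[0,1]$. It satisfies \eqref{eq:assume} with $L=\sigma^2=1/4$. We write
$\pi$ for the uniform distribution on the columns.

Let $L_f$ be the smallest constant such that
$\nu^\top\nabla^2f(\theta)\nu\le L_f\|\nu\|_1^2$ whenever $\theta\in\Delta_d$ and
$\sum_j\nu_j=0$. It does not depend on $Y$, and $L_f\le L$ because
$\|X\nu\|_2\le\sqrt n\|\nu\|_1$. We call step sizes \emph{admissible} if
$\eta_t>0$ and $\eta_tL_f\le1$ for all $t$. This includes all step sizes allowed
for EGD by \citet{paik2025}.

The following theorem is obtained from their proof of \eqref{eq:basic} by using
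the standard co-coercivity inequality in place of plain convexity.

\begin{theorem}\label{thm:basic}
Assume \eqref{eq:assume}, and run EGD with admissible step sizes. For $T\ge1$,
let $\bar g=\tau^{-1}\sum_{t<T}\eta_t\nabla f(\theta_t)$. Then for every
$z\in\Delta_d$,
\[
f(\theta_T)-f(z)+\frac1{2L}\|\bar g-\nabla f(z)\|_\infty^2
\le\frac1\tau\Big(\KL(z,u)-\KL(z,\theta_T)\Big).
\]
\end{theorem}

\begin{proof}
Write $g_t=\nabla f(\theta_t)$.

\step{1}{Strengthening convexity.}
Since $0\le A''\le L$, we have
$A(x)-A(y)-A'(y)(x-y)\ge(A'(x)-A'(y))^2/(2L)$
\citep[Theorem 2.1.5]{nesterov2003}. Average this over the rows, and use
$\|X^\top w/n\|_\infty^2\le\|w\|_2^2/n$ for $w\in\R^n$. The result is
\[
f(\theta_t)+\langle g_t,z-\theta_t\rangle
\le f(z)-\frac1{2L}\|g_t-\nabla f(z)\|_\infty^2.
\]

\step{2}{Bounding one iteration.}
The update \eqref{eq:egd} gives the identity
\[
\eta_t\langle g_t,\theta_{t+1}-z\rangle
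=\KL(z,\theta_t)-\KL(z,\theta_{t+1})-\KL(\theta_{t+1},\theta_t).
\]
Admissibility and Pinsker's inequality give
$f(\theta_{t+1})\le f(\theta_t)+\langle g_t,\theta_{t+1}-\theta_t\rangle
+\KL(\theta_{t+1},\theta_t)/\eta_t$. Together with Step 1, these yield
\[
\eta_t\Big(f(\theta_{t+1})-f(z)+\frac1{2L}\|g_t-\nabla f(z)\|_\infty^2\Big)
\le\KL(z,\theta_t)-\KL(z,\theta_{t+1}).
\]

\step{3}{Summing.}
The choice $z=\theta_t$ shows that $f(\theta_t)$ is nonincreasing, so we may
replace $f(\theta_{t+1})$ by $f(\theta_T)$. Sum over $t<T$ and apply Jensen's
inequality to the squared norms.
\end{proof}

\section{Dimension-free upper bounds}
\label{sec:upper}

Both analyses in this section use the Donsker-Varadhan inequality: for
$\theta,z\in\Delta_d$ and $w\in\R^d$,
\begin{equation}\label{eq:dv}
\langle w,\theta\rangle\le\KL(\theta,z)+\log\sum_{j}z_je^{w_j}.
\end{equation}

\subsection{Risk analysis: explicit regularization}

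The first bound is standard. We record it as the benchmark for early stopping.

\begin{proposition}\label{prop:kl}
Assume \eqref{eq:assume}. For $b>0$ and $\lambda=\sigma/\sqrt{2bn}$, we have
$\E\,\cE_b(\hat\theta_\lambda)\le\sigma\sqrt{2b/n}$.
\end{proposition}

\subsection{Risk analysis: early stopping}

For EGD we apply \eqref{eq:dv} with the population version of \eqref{eq:kl} as
the prior. The extra term in Theorem \ref{thm:basic} controls the divergence of
$\theta_T$ from this prior, with $\theta_T$ in the first argument.

\begin{proposition}\label{prop:egd}
Assume \eqref{eq:assume}. Run EGD with nonrandom admissible step sizes for a
nonrandom number $T\ge1$ of iterations. For any $\delta>0$, with probability at
least $1-e^{-\delta}$, every $z\in\Delta_d$ satisfies
\[
\risk(\theta_T)-\risk(z)\le\frac{\KL(z,u)+\delta}{\tau}
+\frac{8\sigma^2\tau}{n}+10L^{1/3}\Big(\frac{\sigma^2\tau}{n}\Big)^{2/3}.
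\]
\end{proposition}

\begin{proof}
Let $z^*$ be the minimizer of $\risk(z)+\KL(z,u)/\tau$, which is nonrandom. Put
$\Gamma=\langle\xi,\theta_T-z^*\rangle$ and $\zeta=\bar g-\nabla f(z^*)$.
Theorem \ref{thm:basic} at $z^*$, followed by the optimality of $z^*$, gives
\begin{equation}\label{eq:reduce}
\risk(\theta_T)-\risk(z)\le\frac{\KL(z,u)}\tau+\Gamma-\frac{\|\zeta\|_\infty^2}{2L}
\qquad\text{for all }z\in\Delta_d.
\end{equation}

The first-order condition for $z^*$ reads
$z_j^*\propto u_j\exp(-\tau\nabla_jf(z^*)-\tau\xi_j)$, while
$\theta_{T,j}\propto u_j\exp(-\tau\bar g_j)$. Hence
$\log(\theta_{T,j}/z_j^*)$ equals $\tau(\xi_j-\zeta_j)$ up to a constant.
Taking the inner product with $\theta_T-z^*$,
\[
\KL(\theta_T,z^*)+\KL(z^*,\theta_T)
=\tau\langle\xi-\zeta,\theta_T-z^*\rangle\le\tau\Gamma+2\tau\|\zeta\|_\infty.
\]

Fix $s\ge\tau$. Since $\|X_j-Xz^*\|_2\le2\sqrt n$, the variable
$\xi_j-\langle\xi,z^*\rangle$ is sub-Gaussian with parameter $4\sigma^2/n$. Apply
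\eqref{eq:dv} to $w_j=(s+\tau)(\xi_j-\langle\xi,z^*\rangle)$, and Markov's
inequality to $\sum_jz^*_je^{w_j}$. With probability at least $1-e^{-\delta}$,
\[
(s+\tau)\Gamma\le\KL(\theta_T,z^*)+\frac{2\sigma^2(s+\tau)^2}{n}+\delta
\le\tau\Gamma+2\tau\|\zeta\|_\infty+\frac{8\sigma^2s^2}n+\delta.
\]
Cancel $\tau\Gamma$ and divide by $s$. Young's inequality then gives
\[
\Gamma-\frac{\|\zeta\|_\infty^2}{2L}
\le\frac{2L\tau^2}{s^2}+\frac{8\sigma^2s}{n}+\frac\delta\tau.
\]
Take $s=\tau+(L\tau^2n/\sigma^2)^{1/3}$ and substitute into \eqref{eq:reduce}.
\end{proof}

Balancing the first and last terms produces the exponent $2/5$. For logistic
regression this leads to the following bound.

\begin{theorem}\label{thm:upper}
Let $n\ge1$, $d\ge2$, and $b\ge1$. There is an integer $T$, depending only on
$n,d,b$, such that on every logistic problem with $n$ rows and at most $d$
columns, EGD with $u=\pi$ and $\eta_t=1$ satisfies
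\[
\E\,\cE_b(\theta_T)\le10\,r(n,d,b).
\]
\end{theorem}

\paragraph{Comparison with existing literature.}
The bound of \citet[Theorem 6]{paik2025} has order $\sqrt{b\log d/n}$. Removing
the factor $b$ is elementary, since it suffices to run the algorithm longer. The
new term is $(b/n)^{2/5}$, which shows that early stopping is consistent over a
fixed KL ball however many base predictors there are.

\section{A matching lower bound}
\label{sec:lower}

In this section $u=\pi$. We first treat a ball of radius one.

\begin{proposition}\label{prop:lower}
There are absolute constants $c_0>0$ and $C_0\in\mathbb N$ with the following
property. For every integer $n\ge C_0$ and real $D\ge C_0$, there are a logistic
problem with $n$ rows and at most $e^D$ columns, and a nonrandom $z$ with
$\KL(z,\pi)\le1$, such that with probability one,
\[
\risk(\theta)-\risk(z)\ge c_0\min\big\{\sqrt{D/n},\ n^{-2/5}\big\}
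\]
for all admissible step sizes and all $\theta$ in the closed convex hull of the
EGD iterates $\{\theta_t\}_{t\ge0}$.
\end{proposition}

A product of independent copies of this problem gives the general statement.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. For all
$n,d\ge C$ and $b\ge1$, there is a logistic problem with $n$ rows and at most $d$
columns such that, with probability one,
\[
\cE_b(\theta)\ge c\,r(n,d,b)
\]
for all admissible step sizes and all $\theta$ in the closed convex hull of the
EGD iterates started at $\pi$.
\end{theorem}

The rest of this section proves Proposition \ref{prop:lower}. The idea is as
follows. Only $K$ responses are random, and an estimator that memorizes them gains
order $\sqrt{K/n}$ in training loss. We make EGD memorize them before it learns a
weak signal of the same order. In the time available, the random responses tilt
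the weights by only about $1/K$ per response, so this tilt must be amplified. A
group of columns with negligible mass can be tilted strongly at almost no cost in
loss. Because the logistic loss is flat on one side, the tilt is not undone when
the mass of the group is later raised to a constant. Two rounds of this take the
tilt from $1/K$ to $1/\sqrt K$, and then to $1$.

\subsection{Construction}

\paragraph{Parameters.}
Let $\alpha=2^{-l_0}$ be a small absolute constant. Let $K=4^J$ be the largest
power of $4$ such that
\begin{equation}\label{eq:K}
301K\le D\qquad\text{and}\qquad400\,\alpha^{-12}K^5\le n,
\end{equation}
and let $Q$ be the power of $2$ in $(\sqrt{nK}/20,\sqrt{nK}/10]$. It suffices to
prove a lower bound of order $Q/n$.

The letter $c$ denotes positive absolute constants that may change from line to
line and \emph{do not depend on $\alpha$}. We choose $\alpha$ small in terms of
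them. We then choose $C_0$ large, which makes $K$ as large as needed in terms of
$\alpha$. The notation $o(1)$ refers to $K\to\infty$ with $\alpha$ fixed, and is
uniform in all other quantities. Set
\[
(\rho_1,\rho_2,\rho_3)=(K^{-1},K^{-1/2},1),\qquad U=Q/K,
\]
and for $a=2,3$ set
\[
R_a=K\rho_a,\qquad w_a=\alpha^6K\rho_{a-1}^2,\qquad M_a=R_a/w_a.
\]
Explicitly, $(R_2,w_2,M_2)=(\sqrt K,\alpha^6/K,\alpha^{-6}K^{3/2})$ and
$(R_3,w_3,M_3)=(K,\alpha^6,\alpha^{-6}K)$.

\paragraph{Columns.}
There are four groups of columns $\cI_0,\dots,\cI_3$. Each column $j$ outside
$\cI_0$ carries a sign vector $s(j)\in\{-1,1\}^K$. Every sign vector occurs
$\lceil e^{300K}\rceil$ times in $\cI_1$, $\lceil e^{300K-20\sqrt K}\rceil$ times
in $\cI_2$, and once in $\cI_3$. Finally, $|\cI_0|=|\cI_1|$. For large $K$ there
are at most $e^{301K}\le e^D$ columns. Let $z$ be uniform on $\cI_0$, so that
$\KL(z,\pi)=\log2+o(1)\le1$. Define the linear functions
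\[
m_a=\sum_{j\in\cI_a}\theta_j\quad(0\le a\le3),\qquad
v_{ak}=\sum_{j\in\cI_a}\theta_js_k(j)\quad(1\le a\le3),\qquad
\bar v_k=v_{1k}+v_{3k}.
\]

\paragraph{Rows.}
We specify each row through the affine function
$\theta\mapsto x_i^\top\theta$ on the simplex. Its entries are the values of this
function at the vertices. In the table, $k$ ranges over $1,\dots,K$, $a$ over
$2,3$, and $l$ over $l_0,\dots,J$. All remaining rows are zero.

\begin{center}
\begin{tabular}{llll}
\toprule
Type & $x_i^\top\theta$ & $\mu_i$ & Number of rows\\
\midrule
Noise & $2U(2+\bar v_k)$ & $1/2$ & $1$ for each $k$\\
Centering & $U(2-\bar v_k)$ & $0$ & $1$ for each $k$\\
Signal & $m_1+m_2+m_3$ & $0$ & $\alpha Q$\\
Lift & $8^lm_a$ & $1$ & $4^{-l}Q$ for each $a,l$\\
Relay & $M_a(2m_a\pm v_{ak})\mp v_{a-1,k}/(\alpha^3\rho_{a-1})$ & $1$
& $w_aQ/K$ for each $a,k,\pm$\\
\bottomrule
\end{tabular}
\end{center}

The next lemma is where we need $n$ to be at least of order $K^5$.

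\begin{lemma}\label{lem:valid}
The numbers of rows in the table are integers with total at most $n$, every
column has norm at most $\sqrt n$, and $U\ge K^2$.
\end{lemma}

\paragraph{Loss and risk.}
Let $\ell(x)=\log(1+e^{-x})$, so that $A(x)-Yx=(1-Y)x+\ell(x)$. Let $s_k^*=1$ if
the response in the $k$th noise row is $1$, and $s_k^*=-1$ otherwise. These signs
are the only randomness that matters, and we fix them arbitrarily. On the simplex,
$(n/Q)f$ equals the following function up to an additive constant:
\begin{align}
F&=\alpha\big[A(m_1+m_2+m_3)-A(0)\big]-\frac1K\sum_{k}s_k^*\bar v_k+W,\label{eq:F}\\
W&=\frac1K\sum_kH(\bar v_k)+\sum_{a=2}^3\bigg[\sum_{l=l_0}^J4^{-l}\ell(8^lm_a)
+\frac{w_a}K\sum_{k,\pm}\ell\Big(M_a(2m_a\pm v_{ak})\mp
\frac{v_{a-1,k}}{\alpha^3\rho_{a-1}}\Big)\bigg].\nonumber
\end{align}
Here $H(v)=[\ell(2U(2+v))+\ell(U(2-v))]/U$. Both $H$ and $|H'|$ are at most
$3e^{-U}=o(1)$ on $[-1,1]$. Likewise, $(n/Q)\risk$ equals \eqref{eq:F} without its
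middle term, up to a constant.

We always have $W\ge0$. If $\theta$ is supported on $\cI_0\cup\cI_3$, then every
argument of $\ell$ is nonnegative, and therefore
\begin{equation}\label{eq:W}
W(\theta)\le o(1)+\big(\tfrac83\alpha^2+4\alpha^6\big)\log2\le3\alpha^2.
\end{equation}
Since $A(x)-A(0)\ge x/2$, it follows that for every $\theta$ in the simplex,
\begin{equation}\label{eq:two}
F(\theta)\ge-(1-m_0),\qquad
\frac nQ\big[\risk(\theta)-\risk(z)\big]\ge\frac\alpha2(1-m_0)-3\alpha^2.
\end{equation}
Our task is therefore to show that $1-m_0\ge c$ at every iteration.

\subsection{Training dynamics}

EGD on $f$ is the same as EGD on $F$ with step sizes $h_t=\eta_tQ/n$, because
adding a constant to all coordinates of the gradient does not affect
\eqref{eq:egd}. We call $\tau_t=\sum_{i<t}h_i$ the \emph{time} of iteration $t$.
The basic inequality \eqref{eq:basic} holds for $F$ with these times. Any finite
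sequence of step sizes can be extended, so we may assume $\tau_t\to\infty$.

The steps $h_t$ are small. Take $j\in\cI_3$ and the direction $(e_j-z)/2$, which
has unit $\ell_1$ norm. At $z$, the term $4^{-J}\ell(8^Jm_3)$ has second derivative
$K^2/16$ in this direction, and the other terms of $F$ are convex. Thus
$(n/Q)L_f\ge K^2/16$, and admissibility gives $h_t\le16/K^2$.

Regard $F$ as a function of $m_1,m_2,m_3$ and the $v_{ak}$. Its derivative in
$\theta_j$ is then zero for $j\in\cI_0$, and is affine in $s(j)$ on each other
group. Hence $\theta_t$ is uniform on $\cI_0$, and on $\cI_a$ it is proportional to
$\exp(\sum_k\rho_aP_{ak}s_k^*s_k(j))$ for some numbers $P_{ak}$ that start at zero.
These are the normalized tilts. The product form gives
\[
s_k^*v_{ak}=m_a\tanh(\rho_aP_{ak}).
\]
For $a=2,3$, define the input to the relay rows by
\begin{equation}\label{eq:y}
y_{ak}=\frac{s_k^*v_{a-1,k}}{\alpha^3\rho_{a-1}}
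=\frac{m_{a-1}}{\alpha^3}\cdot\frac{\tanh(\rho_{a-1}P_{a-1,k})}{\rho_{a-1}}.
\end{equation}
With $\psi(x)=-\ell'(x)=1/(1+e^x)$, set
\[
\psi_{ak}^\pm=\psi\big(M_a(2m_a\pm s_k^*v_{ak})\mp y_{ak}\big),\qquad
G_{ak}=\psi_{ak}^+-\psi_{ak}^-\in[-1,1].
\]
Let a dot denote the increment from iteration $t$ to $t+1$, divided by $h_t$.
Differentiating \eqref{eq:F} in $v_{ak}$ gives the exact recursions
\begin{equation}\label{eq:P}
\begin{aligned}
\dot P_{1k}&=1-s_k^*H'(\bar v_k)-\alpha^3G_{2k},\\
\dot P_{2k}&=G_{2k}-\alpha^3G_{3k},\\
\dot P_{3k}&=G_{3k}+\big(1-s_k^*H'(\bar v_k)\big)/K.
\end{aligned}
\end{equation}

Define the odds $q_a=m_a/m_0$. Initially $q_1=1$. Afterward $q_1$ is the product of
$\prod_k\cosh(\rho_1P_{1k})\ge1$ and $\exp(-\sum_{i<t}h_i\,\partial F/\partial m_1)$,
where $\partial F/\partial m_1\le\alpha$. Together with \eqref{eq:P}, this shows
that at every iteration,
\begin{equation}\label{eq:always}
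q_1\ge e^{-\alpha\tau_t},\qquad P_{1k}\ge\tau_t/2,\qquad|P_{ak}|\le2\tau_t.
\end{equation}
Also $F(z)-F(\theta_t)\le2$ by \eqref{eq:W} and \eqref{eq:two}, so \eqref{eq:basic}
gives $\log(1/m_0)=\KL(z,\theta_t)\le1+2\tau_t$. Consequently,
\begin{equation}\label{eq:mass}
m_0\ge c\quad\text{and}\quad m_1\ge c\qquad\text{whenever }\tau_t\le700.
\end{equation}

For $a=2,3$, call group $a$ \emph{hidden} before the first iteration with
$q_a>K^{-2}$. Call it \emph{visible} from the first iteration with $q_a>\alpha^3$
onward, and \emph{rising} in between.

\begin{lemma}\label{lem:phases}
The following statements hold on the time interval $[0,700]$.
\begin{enumerate}
\item Group $2$ is hidden up to time $3$ and visible from time $41$. Group $3$ is
hidden up to time $49$ and visible from time $601$.
\item While group $a$ is hidden, $G_{ak}=\tanh(y_{ak}/2)+o(1)$.
\item The steps taken while group $a$ is rising have total length at most $35\alpha$.
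\item While group $a$ is visible, $m_a\ge c\alpha^3$ and $G_{ak}=o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We bound the growth of $\log q_a$, and then treat the three phases in turn.

\step{1}{Bounding the growth rate.}
For $j\in\cI_a$ with sign vector $s$,
\[
-\nabla_jF=\frac{R_a}K\sum_k\Big[(2+s_k^*s_k)\psi_{ak}^++(2-s_k^*s_k)\psi_{ak}^-\Big]
+\sum_{l=l_0}^J2^l\psi(8^lm_a)-\alpha A'(1-m_0)+E_a(s),
\]
where
\[
E_2(s)=-\alpha^3\rho_2\sum_ks_k^*s_kG_{3k},\qquad
E_3(s)=\frac1K\sum_ks_k\big(s_k^*-H'(\bar v_k)\big).
\]
The first term of $-\nabla_jF$ is at most $4R_a$, and the second is at most
$2^J=\sqrt K$. Also $|E_2|\le\alpha^3\sqrt K$ and $|E_3|\le2$. Under $\theta_t$
conditioned on $\cI_2$, the mean of $s_k$ is at most $1400\rho_2$ in absolute value,
by \eqref{eq:always}. So the mean of $E_2$ is at most $1400\alpha^3\le2$ in absolute
value.

One iteration multiplies $q_a$ by the mean of $\exp(-h_t\nabla_jF)$ under $\theta_t$
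conditioned on $\cI_a$. Let $\gamma_a$ be the increment of $\log q_a$ divided by
$h_t$. Using Jensen's inequality for the lower bound, we obtain
\begin{equation}\label{eq:growth}
\frac{R_a}K\sum_k(\psi_{ak}^++\psi_{ak}^-)+\sum_{l=l_0}^J2^l\psi(8^lm_a)-3
\ \le\ \gamma_a\ \le\ 6R_a.
\end{equation}

\step{2}{The hidden phase.}
Here $M_am_a\le M_aK^{-2}=o(1)$. Since $\psi$ is Lipschitz,
$\psi_{ak}^\pm=\psi(\mp y_{ak})+o(1)$. The identity $\psi(-y)-\psi(y)=\tanh(y/2)$
gives part 2. The identity $\psi(-y)+\psi(y)=1$ and \eqref{eq:growth} give
$R_a/2\le\gamma_a\le6R_a$. Initially $\log q_a=-\Lambda_aR_a+o(1)$, with
$\Lambda_2=20$ and $\Lambda_3=300$. Since $\log K=o(R_a)$, the hidden phase ends at a
time between $\Lambda_a/6-o(1)$ and $2\Lambda_a+o(1)$.

\step{3}{The rising phase.}
Suppose $q_a\le8^{-l}$ with $l_0\le l\le J$. Then $\psi(8^lm_a)\ge\psi(1)>1/4$, so
$\gamma_a\ge2^l/4-3\ge2^l/8$. In particular, $q_a$ increases until it exceeds
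$8^{-l_0}=\alpha^3$. The steps taken with $q_a\in(8^{-l-1},8^{-l}]$ have total length
at most $2^{3-l}\log8+16/K^2$. Those taken with $q_a\in(K^{-2},8^{-J}]$ have total
length at most $8K^{-1/2}\log K+16/K^2$. The sum of these lengths is at most
$(16\log8)\alpha+o(1)\le35\alpha$. This proves part 3 and, with Step 2, part 1.

\step{4}{The visible phase.}
By \eqref{eq:growth} we have $\gamma_a\ge-3$, so $q_a\ge e^{-2100}\alpha^3$ up to time
$700$. Then \eqref{eq:mass} gives $m_a\ge c\alpha^3$. It follows that
$M_a(2m_a\pm v_{ak})\ge M_am_a\ge cK$, while $|y_{ak}|\le1400\alpha^{-3}$ by
\eqref{eq:y} and \eqref{eq:always}. Hence $\psi^\pm_{ak}=o(1)$, which proves part 4.
\end{proof}

A group therefore accumulates its input while hidden, and nearly keeps the
accumulated tilt afterward. This carries the signs $s^*$ from group $1$ to group $3$.

\begin{lemma}\label{lem:tilt}
There is an absolute constant $c_1>0$, not depending on $\alpha$, such that
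$\tanh P_{3k}\ge c_1$ for all $k$ at all times in $[49,700]$.
\end{lemma}

\begin{proof}
Sum \eqref{eq:P} and apply parts 2--4 of Lemma \ref{lem:phases}. The errors total at
most $35\alpha+700\alpha^3+o(1)\le40\alpha$. So for $a=2,3$ and $\tau_t\le700$,
\begin{equation}\label{eq:sum}
P_{ak}(t)\ge\sum_{i<t:\ \text{group $a$ hidden at $i$}}
h_i\tanh\big(y_{ak}(i)/2\big)-40\alpha.
\end{equation}
By concavity, $\tanh(\rho x)\ge\rho\tanh x$ for $x\ge0$ and $0<\rho\le1$. Thus
\eqref{eq:y} gives $y_{ak}\ge\alpha^{-3}m_{a-1}\tanh P_{a-1,k}$ whenever
$P_{a-1,k}\ge0$.

First take $a=2$. By \eqref{eq:always} and \eqref{eq:mass}, we have $y_{2k}\ge0$
throughout, and $y_{2k}\ge c$ at times in $[1,3]$, when group $2$ is still hidden. For
small $\alpha$, \eqref{eq:sum} gives $P_{2k}\ge c$ at all times in $[3,700]$.

Now take $a=3$. Up to time $3$ we have $m_2\le K^{-2}$, so $y_{3k}=o(1)$. At times in
$[3,700]$ we have $y_{3k}\ge0$, by the previous paragraph. At times in $[41,49]$, group
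$2$ is visible, so $m_2\ge c\alpha^3$ and $y_{3k}\ge c$, while group $3$ is still
hidden. For small $\alpha$, \eqref{eq:sum} gives $P_{3k}\ge c$ at all times in
$[49,700]$.
\end{proof}

\subsection{Prediction risk}

The basic inequality itself now shows that the algorithm never recovers.

\begin{proof}[Proof of Proposition \ref{prop:lower}]
If $\tau_t\le1/\alpha$, then $q_1\ge1/e$ by \eqref{eq:always}, and so $1-m_0\ge1/4$.

For later times, fix an iteration $t_1$ with $\tau_{t_1}\in[601,700]$, and let $z'$ be
$\theta_{t_1}$ conditioned on $\cI_3$. By Lemmas \ref{lem:phases} and \ref{lem:tilt},
together with \eqref{eq:F} and \eqref{eq:W},
\[
\KL(z',\theta_{t_1})=\log\frac1{m_3(t_1)}\le\log\frac1{c\alpha^3},
\qquad F(z')\le\alpha-c_1+3\alpha^2.
\]
Suppose $\tau_t>1/\alpha$. Then $\tau_t-\tau_{t_1}\ge1/(2\alpha)$. Applying
\eqref{eq:basic} to the run that starts from $\theta_{t_1}$, we get for small $\alpha$
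\[
F(\theta_t)\le F(z')+2\alpha\log\frac1{c\alpha^3}\le-\frac{c_1}2.
\]
The first inequality in \eqref{eq:two} now gives $1-m_0\ge c_1/2$.

Thus $1-m_0\ge c_2=\min\{1/4,c_1/2\}$ at every iterate. Since $m_0$ is linear, the same
holds on the closed convex hull of the iterates. For $\alpha\le c_2/12$, the second
inequality in \eqref{eq:two} yields
\[
\risk(\theta)-\risk(z)\ge\frac{\alpha c_2}{4}\cdot\frac Qn
\ge\frac{\alpha c_2}{80}\sqrt{\frac Kn}.
\]
With $\alpha$ now fixed, \eqref{eq:K} shows that $K$ is at least a constant times
$\min\{D,n^{1/5}\}$.
\end{proof}

\section{Discussion}

For logistic regression on the simplex with normalized columns and possible
misspecification, we found the worst-case order of the excess risk of early-stopped
EGD over KL balls of radius at least one. Uniformly in the number of predictors, the
exponent is $2/5$, against at least $1/2$ for the explicit penalty. No refinement of
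the basic inequality can close this gap, since the lower bound concerns the iterates
themselves.

The examples are adversarial, and the constants in the lower bound are very small.
They do not conflict with the close agreement that \citet{paik2025} observe on random
designs. The construction uses misspecification and a few rows with large entries. We
have not determined the rate for well-specified models, for designs with bounded
entries, or for $b<1$. Proposition \ref{prop:egd} also covers least squares, but we do
not claim that it is sharp there.

\appendix

\section{Proofs for Section \ref{sec:upper}}

In both proofs, $z$ is a nonrandom minimizer of the risk over the KL ball, so
$\E\langle\xi,z\rangle=0$. By \eqref{eq:assume}, each $\xi_j$ is sub-Gaussian with
parameter $\sigma^2/n$.

\subsection{Proof of Proposition \ref{prop:kl}}

The optimality of $\hat\theta_\lambda$ and \eqref{eq:dv} give
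\[
\cE_b(\hat\theta_\lambda)
\le\lambda b+\langle\xi,\hat\theta_\lambda-z\rangle-\lambda\KL(\hat\theta_\lambda,u)
\le\lambda b-\langle\xi,z\rangle+\lambda\log\sum_ju_je^{\xi_j/\lambda}.
\]
By Jensen's inequality, the expectation is at most $\lambda b+\sigma^2/(2\lambda n)$.
At the stated value of $\lambda$ this equals $\sigma\sqrt{2b/n}$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Unit step sizes are admissible, and $\tau=T$. We choose $T$ according to which term
attains the minimum in \eqref{eq:rate}.

If it is the first term, any $T$ will do. Indeed, $x\mapsto A(x)-\mu_ix$ is
$1$-Lipschitz, so $\cE_b(\theta_T)\le\|X(\theta_T-z)\|_1/n\le2$.

If it is the second term, take $T=\lceil4\sqrt{n\log d}\rceil$. Since
$\KL(z,\pi)\le\log d$, \eqref{eq:basic} and the sub-Gaussian maximal inequality give
\[
\E\,\cE_b(\theta_T)\le\frac{\log d}T+\E\max_j\xi_j
\le\Big(\frac14+\frac1{\sqrt2}\Big)\sqrt{\frac{\log d}n}.
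\]

If it is the third term, then $b\le n$. Take
$T=\lceil b^{3/5}n^{2/5}\rceil\le2b^{3/5}n^{2/5}$. Integrating the tail bound of
Proposition \ref{prop:egd} over $\delta$, with $L=\sigma^2=1/4$, gives
\[
\E\,\cE_b(\theta_T)\le\frac{b+1}T+\frac{2T}n+\frac52\Big(\frac Tn\Big)^{2/3}
\le(2+4+4)\Big(\frac bn\Big)^{2/5}.
\]
In each case the bound is at most $10\,r(n,d,b)$. \qed

\section{Proofs for Section \ref{sec:lower}}

\subsection{Proof of Lemma \ref{lem:valid}}

By \eqref{eq:K}, $Q>\sqrt{nK}/20\ge\alpha^{-6}K^3$, and so $U\ge K^2$. The numbers
$\alpha Q$, $4^{-l}Q$, and $w_aQ/K$ are powers of $2$ and are at least
$\alpha^6Q/K^2\ge1$, so they are integers. The total number of rows in the table is at
most $2K+(\alpha+\frac83\alpha^2+4\alpha^6)Q\le2K+Q\le n$.

Consider the squared norm of a column in $\cI_a$. The noise and centering rows
contribute at most $K(36+9)U^2=45Q^2/K\le0.45n$. The other contributions, when present,
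are as follows.
\begin{itemize}
\item The signal rows contribute $\alpha Q$.
\item The lift rows contribute $Q\sum_{l=l_0}^J16^l\le2QK^2$.
\item The relay rows with index $a$ contribute $(9+1)Qw_aM_a^2=10\alpha^{-6}QK^2$.
\item The relay rows with index $a+1$ contribute $2Qw_{a+1}/(\alpha^6\rho_a^2)=2QK$.
\end{itemize}
By \eqref{eq:K}, their sum is at most
$15\alpha^{-6}QK^2\le1.5\,\alpha^{-6}\sqrt{nK^5}\le0.075n$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Assume $n\ge C_0$ and $\log d\ge C_0$, and set
\[
N=\big\lfloor\min\{b,\ n/C_0,\ (\log d)/C_0\}\big\rfloor\ge1,\qquad
n'=\lfloor n/N\rfloor,\qquad D=(\log d)/N.
\]
Then $n',D\ge C_0$ and $n/2\le Nn'\le n$. Let $X'$ and $z$ be the design and reference
point from Proposition \ref{prop:lower} for $(n',D)$.

Index the new columns by tuples $(j_1,\dots,j_N)$. The corresponding column is the
concatenation of $X'_{j_1},\dots,X'_{j_N}$, padded with zeros to length $n$. Give the $N$
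blocks of rows independent copies of the responses. There are at most $e^{ND}=d$
columns, each of squared norm at most $Nn'\le n$, and
$\KL(z^{\otimes N},\pi)\le N\le b$.

Let $\theta^{(1)},\dots,\theta^{(N)}$ denote the marginals of $\theta$, and let $f_i$ be
the loss of block $i$. Up to a constant,
\[
f(\theta)=\frac{n'}n\sum_{i=1}^Nf_i(\theta^{(i)}),
\]
and the risk decomposes in the same way. By induction, each EGD iterate is a product
measure, and its $i$th marginal follows EGD on $f_i$ with step sizes $\eta_tn'/n$.
Varying one factor of a product measure preserves $\ell_1$ distances, so
$L_f\ge(n'/n)L_{f_i}$. These step sizes are therefore admissible for $f_i$.

If $\theta$ lies in the closed convex hull of the iterates, then each of its marginals
lies in the closed convex hull of the marginal iterates. Applying Proposition
\ref{prop:lower} to every block gives
\[
\cE_b(\theta)\ge\frac{Nn'}n\,c_0\min\Big\{\sqrt{D/n'},\ (n')^{-2/5}\Big\}
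\ge\frac{c_0}2\min\bigg\{\sqrt{\frac{\log d}n},\ \Big(\frac Nn\Big)^{2/5}\bigg\}.
\]
Finally, $N\ge\min\{b,n,\log d\}/(2C_0)$, and $x^{2/5}\ge\min\{1,\sqrt x\}$ for $x\ge0$.
The right side is thus at least a constant times $r(n,d,b)$. \qed

\end{document}
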